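# Leading-order consistency passes from the marginal likelihood to $K$-fold cross-validation in local Gibbs models exactly on hyperfinite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether cross-validation within one large data set inherits the consistency of the maximum marginal likelihood estimate (MMLE) of hyperparameters. We consider correctly specified hidden Gibbs models on graphs of bounded degree, with finite-valued variables, bounded finite-range cost functions and a compact hyperparameter set. Each held-out fold is scored by its joint log predictive probability. First, on every expander sequence we construct a one-hyperparameter exponential family with the following behaviour on an interval of true values. The MMLE is root-$N$ consistent, whereas cross-validation converges to a wrong value with probability at least any prescribed number below one. This covers leave-one-out and all random folds up to any prescribed fraction of the data below one. Second, we prove that leading-order consistency passes from the marginal likelihood to random $K$-fold cross-validation in all such models if and only if the graphs are hyperfinite. The same characterization holds for the expected leave-one-out loss. Finally, on the square grid, $K$-fold cross-validation detects a log Bayes factor exceeding a constant times $N/\ln N$ against a wrong candidate, but can miss one of order $N/(\ln N)^2$.

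**MSC:** Primary 62C12; secondary 62F12, 60K35.
**Keywords:** Empirical Bayes method, cross-validation, consistency, hyperfinite graph.

## 1. Introduction

The hyperparameters of a hierarchical model are usually chosen by the marginal likelihood or by cross-validation. Sato and Fukahata [1] analyse the first method for exponential families in which the number $M$ of model parameters is proportional to the number $N$ of data. Their general argument rests on a well-separated minimum of the normalized negative log marginal likelihood. They conclude that cross-validation by empirical cross entropy enjoys the same guarantees. For independent replicates of the whole data set, the two losses indeed coincide. In their regime, however, there is typically a single data set whose entries share the model parameters. Holding out part of it gives a different loss.

The log marginal likelihood is the sum of the leave-$p$-out scores over all $p$ [2], but this identity does not say which values of $p$ carry the information. The classical inconsistency of leave-one-out concerns nested models that all contain the truth [3]. Consistency results in proportional dimensions treat convex regression and gradient descent with independent samples [4, 5]. For fully observed Gibbs fields, leave-one-out is the pseudo-likelihood, which is consistent on lattices and, under mild conditions, on general graphs [6, 7]. For partially observed lattice fields, the MMLE is consistent under identifiability [8]. These results do not determine when cross-validation recovers what the marginal likelihood recovers in a hidden field.

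Statistical mechanics suggests that the geometry of the interactions matters. The Gibbs variational principle fails on trees [9], and phase transitions of the Ising and random-cluster models characterize non-amenability [10, 11]. The free random-cluster measure on a tree is independent percolation [12], and metastable states have nearly correct single-site conditional laws [13]. Our examples draw on these ideas.

In this study, we determine how far the conclusion of [1] on cross-validation extends within correctly specified, finite-valued Gibbs models with bounded local costs. On hyperfinite graphs, it holds at leading order for every balanced design whose mean fold size grows faster than $\ln N$. On any other bounded-degree sequence, it fails along a subsequence for random folds, in a model with one unknown natural parameter. On expanders, the cross-validation estimate in that model is inconsistent. On the square grid, the gap that $K$-fold cross-validation can miss is smaller than the leading order by only a power of $\ln N$.

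## 2. Problem setting and preliminary

In this section, we define the models and losses and collect the relations used in the proofs.

### 2.1. Model family and selection

Let $G_n$ be a graph with $n$ vertices and degrees at most $\Delta$, where $n$ runs through an infinite set of integers. The sequence is *hyperfinite* [14] if, for every $\epsilon>0$, there is $m$ such that for all large $n$ one can delete at most $\epsilon n$ vertices and leave components of at most $m$ vertices. Lattice boxes and planar graphs are hyperfinite [15]. The sequence is an *expander sequence* if, for some $c>0$, every set $Y$ of at most $n/2$ vertices has at least $c|Y|$ neighbours outside $Y$.

The model parameters $\mathbf a=(a_1,\dots,a_M)$ and the data $\mathbf d=(d_1,\dots,d_N)$ are attached to vertices of $G_n$ and follow
$$
P(\mathbf d|\mathbf a;\beta)=\prod_i e^{-U_i(d_i,\mathbf a;\beta)},\qquad
P(\mathbf a;\beta)\propto\exp\Big[-\sum_{x\in G_n}V_x(\mathbf a;\beta)\Big].\tag{1}
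$$
Each $e^{-U_i}$ is a probability law for $d_i$, and $\beta$ lies in a fixed compact subset of $\mathbb R^k$. We call (1) a *local Gibbs model* if the following hold for an integer $B$ independent of $n$.

- Each variable takes at most $B$ values, each vertex carries at most $B$ variables, and $N\ge n/B$.
- $U_i$ and $V_x$ involve only model parameters within distance $B$ of $d_i$ and of $x$, respectively.
- $U_i$ and $V_x$ are bounded by $B$ in absolute value and are $B$-Lipschitz in $\beta$.

The costs may vary with the vertex and with $n$. The data are drawn from $P(\mathbf d;\beta_0)$, and $\langle\cdot\rangle$ denotes expectation over the data and any randomness in the folds.

A *design* is a family of weights $w_H\ge0$ on nonempty folds $H\subset\{1,\dots,N\}$, independent of the data, with $\sum_{H\ni i}w_H=1/N$ for every $i$. Its mean fold size is $p=1/\sum_Hw_H$. The two losses are
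$$
L(\beta)=-\frac1N\ln P(\mathbf d;\beta),\qquad
C(\beta)=-\sum_Hw_H\ln P(\mathbf d_H|\mathbf d_{H^c};\beta).\tag{2}
$$
Their minimizers are the MMLE $\hat\beta$ and the cross-validation estimate $\hat\beta_C$. A design is *$\alpha$-random*, with $\alpha<1$, if it arises from a fixed design with folds of size at most $\alpha N$ by a uniformly random relabelling of the data. Leave-one-out ($p=1$) and $K$-fold cross-validation with random folds of nearly equal size ($p=N/K$) are $2/3$-random for large $N$.

A loss $\Phi$ *separates* $\beta_0$ if, for every $\eta>0$, there is $\delta>0$ such that
$$
{\rm Prob}\Big[\inf_{|\beta-\beta_0|\ge\eta}\Phi(\beta)-\Phi(\beta_0)\ge\delta\Big]\to1 .\tag{3}
$$
This is what we mean by *leading-order consistency*. It implies that every minimizer of $\Phi$ is consistent. The definition also applies to the deterministic losses $\langle L\rangle$ and $\langle C\rangle$.

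### 2.2. Properties of held-out divergences and reweighted priors

Let $\mathcal D[R\|P]$ be the Kullback–Leibler divergence between laws on a finite product space, with $P$ positive. Define
$$
\mathcal D_H[R\|P]=\mathcal D[R\|P]-\mathcal D[R_{H^c}\|P_{H^c}].
$$
This is the mean divergence between the conditional laws of the coordinates in $H$ given the others. It increases with $H$ and is at most $\mathcal D[R\|P]$. We say that $P$ *has constant* $\Gamma$ if $\mathcal D[R\|P]\le\Gamma\sum_i\mathcal D_{\{i\}}[R\|P]$ for all $R$. The next lemma adapts the arguments of Holley and Stroock [16] and Caputo and Parisi [17].

**Lemma 2.1.**

(i) *If $P'$ has constant $\Gamma$ and $e^{-s}\le P/P'\le e^s$, then $P$ has constant $e^{2s}\Gamma$.*

(ii) *Let $P$ be a product of laws $P_j$ on blocks $I_j$ of at most $m$ coordinates, each with constant $\Gamma$. Then $P$ has constant $\Gamma$, and for every design,*
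$$
\mathcal D[R\|P]\le\Gamma mN\sum_Hw_H\mathcal D_H[R\|P].\tag{4}
$$

*Proof.* Put $f=R/P$. The divergence $\mathcal D[R\|P]$ is the minimum over constants $c>0$ of the $P$-mean of the nonnegative function $f\ln(f/c)-f+c$. The same holds for $\mathcal D_{\{i\}}$ when $c$ may depend on all coordinates except $i$. Changing measure on both sides proves (i).

For (ii), let $R_j$ be the conditional law of block $j$ given the earlier blocks. The chain rule gives
$$
\mathcal D[R\|P]=\sum_j\mathbb E_R\,\mathcal D[R_j\|P_j],\qquad
\mathcal D_H[R\|P]\ge\sum_j\mathbb E_R\,\mathcal D_{H\cap I_j}[R_j\|P_j].
$$
In the inequality, we have dropped the conditioning on later coordinates outside $H$. This is allowed by convexity, since $P_j$ does not depend on them. Taking singletons for $H$ proves the first assertion. The second follows from
$$
N\sum_Hw_H\mathcal D_{H\cap I_j}[R_j\|P_j]\ge\max_{i\in I_j}\mathcal D_{\{i\}}[R_j\|P_j]\ge\frac{\mathcal D[R_j\|P_j]}{\Gamma m}.\qquad\square
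$$

In particular, a uniform law has constant 1. A law giving every outcome probability at least $e^{-s}$ therefore has constant $e^{2s}$.

Next, suppose that two models share the likelihood and that their priors satisfy $P=P^\circ\Psi/Z$, where $\Psi\ge1$ and $Z=\mathbb E_{P^\circ}\Psi$. For any set $S$ of data, put $\Xi(S)=\ln\mathbb E_{P^\circ}[\Psi|\mathbf d_S]$. Then
$$
\ln P(\mathbf d_S)=\ln P^\circ(\mathbf d_S)+\Xi(S)-\ln Z,\qquad
0\le\Xi(S)\le\mathbb E_P[\ln\Psi|\mathbf d_S].\tag{5}
$$
The upper bound expresses the nonnegativity of the divergence between the two posteriors. Note that $\Xi(\emptyset)=\ln Z$.

Finally, let $S$ be a random set such that ${\rm Prob}[S\cap I=\emptyset]\le\alpha^{|I|}$ for every $I\subset I_0$. Put $z=\sqrt3/2$ and $z_\alpha=z+(1-z)\alpha<1$. Expanding $\prod_{i\in I}(z+(1-z)1[i\notin S])$ gives
$$
\langle z^{|S\cap I|}\rangle\le z_\alpha^{|I|}\qquad(I\subset I_0).\tag{6}
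$$

## 3. Inconsistency of cross-validation in a signed-bond model

Let $F=(W,E)$ be a graph with degrees at most $D$, with $|E|\ge2|W|$, and with no cycle of length at most $g$. We keep $D$ fixed and let $|E|$ and $g$ tend to infinity. Fix $\alpha,\epsilon_0\in(0,1)$ and the reciprocal $\lambda\le1/(6D)$ of an integer. Set
$$
q=(24/\lambda)^2,\qquad b=\ln q,\qquad\tau=3\lambda D\le1/2,
$$
and choose an integer $r$ with $\sqrt q\,z_\alpha^r\le\lambda$.

The model parameters are colours $\sigma_x\in\{1,\dots,q\}$ on the vertices, signed bonds $u_e\in\{-1,0,1\}$ on the edges, and one extra sign $v=\pm1$. For $\beta\in[-b,b]$, the prior is
$$
P(\mathbf a;\beta)\propto e^{\beta v}\prod_{e}(\lambda e^{-b})^{|u_e|}e^{\beta u_e}
\prod_{e=\{x,y\}:\,u_e=1}\frac{1+q\,1[\sigma_x=\sigma_y]}2 .\tag{7}
$$
Thus $\beta$ is a natural parameter, and only positive bonds couple the colours. Each edge carries $r$ binary data, which independently equal $|u_e|$ with probability $3/4$. One further binary datum $d_0$ equals $0$ with probability $\epsilon_0$ if $v=-1$, and with probability $\epsilon_0/2$ if $v=1$. Hence $N=r|E|+1$. Throughout this section, the true value is any $\beta_0\in(-b,1-b)$.

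Let $P^\circ$ be the model without the last product in eq. (7), with losses $L^\circ$ and $C^\circ$. Its bonds are independent. Apart from $d_0$, its data depend on $\beta$ only through
$$
\mu(\beta)=P^\circ(u_e\ne0;\beta)=\frac{2\lambda e^{-b}\cosh\beta}{1+2\lambda e^{-b}\cosh\beta},
$$
which is even in $\beta$ and strictly increasing in $|\beta|$.

Expanding the last product in eq. (7) and averaging over the colours gives $P=P^\circ\Psi/Z_\beta$ for the bonds, where
$$
\Psi(\mathbf u)=\mathbb E\,q^{{\rm cyc}(\omega)}.\tag{8}
$$
Here $\omega$ retains each positive bond independently with probability $1/2$. The number ${\rm cyc}(\omega)$ is $|\omega|-|W|$ plus the number of components of $(W,\omega)$.

Let $J_e$ be the event that the ends of $e$ are joined by a path of positive bonds avoiding $e$. Making $e$ positive multiplies $\Psi$ by a factor in $[1,q]$, and this factor is 1 outside $J_e$. Therefore
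$$
0\le\ln\Psi\le b\sum_e1[J_e].\tag{9}
$$

### 3.1. Local analysis: the held-out predictions

We first consider the prior for $\beta\in[-b,1-b]$. Given all other bonds, the odds of $u_e=-1$ against $u_e=0$ are at most $\lambda$. The odds of $u_e=1$ are at most $q\lambda e^{1-2b}\le\lambda$. By successive conditioning, any $\ell$ given bonds are all nonzero with probability at most $(2\lambda)^\ell$. A path realizing $J_e$ has length $\ell\ge g$, and there are at most $D^\ell$ candidates of length $\ell$. So $P(J_e;\beta)\le2\tau^g$, and (5) and (9) give
$$
0\le\ln Z_\beta\le\mathbb E_\beta\ln\Psi\le2b|E|\tau^g\qquad(-b\le\beta\le1-b).\tag{10}
$$

The posterior obeys a similar bound for every $\beta$, even where the prior does not. For a set $S$ of data and an edge $f$, let $\Lambda_f=\prod3^{2d_i-1}$, where the product runs over the data of $f$ in $S$. This is the likelihood ratio of $u_f\ne0$ to $u_f=0$. Define
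$$
\Omega_e(S)=\sum_\gamma\prod_{f\in\gamma}\min\big(1,\sqrt{q\Lambda_f}\big),
$$
where $\gamma$ runs over the self-avoiding paths that join the ends of $e$ without using $e$.

**Lemma 3.1.** *For all $\beta\in[-b,b]$, both $P(J_e|\mathbf d_S;\beta)$ and the total variation distance between $P(u_e|\mathbf d_S;\beta)$ and $P^\circ(u_e|\mathbf d_S;\beta)$ are at most $\Omega_e(S)$. Suppose also that $S$ is independent of the model variables, and that ${\rm Prob}[S\cap I=\emptyset]\le\alpha^{|I|}$ for all sets $I$ of data on edges other than $e$. Then $\langle\Omega_e(S)\rangle\le2\tau^g$.*

*Proof.* Given $\mathbf d_S$ and the other bonds, $u_f=1$ has probability at most $\min(1,q\Lambda_f)\le\min(1,\sqrt{q\Lambda_f})$. Successive conditioning and a union bound give the bound on $J_e$. Outside $J_e$, the conditional law of $u_e$ given the other bonds is exactly $P^\circ(u_e|\mathbf d_S;\beta)$. This gives the total variation bound.

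For the mean, use the true bonds to write
$$
\min\big(1,\sqrt{q\Lambda_f}\big)\le1[u_f\ne0]+1[u_f=0]\sqrt{q\Lambda_f},
$$
and expand the product along a path of length $\ell$. Given the bonds, the data are independent, and each observed datum on a zero bond contributes the mean factor $z$. By ineq. (6), a term with $j$ factors of the second kind has mean at most $(2\lambda)^{\ell-j}(\sqrt q\,z_\alpha^r)^j$. The product thus has mean at most $(3\lambda)^\ell$. Summing over paths gives $\sum_{\ell\ge g}\tau^\ell\le2\tau^g$. $\square$

**Theorem 3.2** (Symmetry of the cross-validation loss). *In the signed-bond model with $\beta_0\in(-b,1-b)$, every $\alpha$-random design satisfies*
$$
\Big\langle\sup_\beta|C(\beta)-C^\circ(\beta)|\Big\rangle\le4\tau^g,\qquad
C^\circ(\beta)-C^\circ(-\beta)=\frac1N\ln\frac{P(d_0;-\beta)}{P(d_0;\beta)}.\tag{11}
$$

*Proof of Theorem 3.2.* Order each fold before the relabelling. By the chain rule, $C$ is a weighted average, with total weight one, of terms $-\ln P(d_i|\mathbf d_S;\beta)$. Here $S$ consists of $H^c$ and the elements of $H$ preceding $i$. Given $i$, the other unobserved indices form a uniformly random subset of size at most $\alpha(N-1)$. Hence Lemma 3.1 applies.

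If $d_i$ belongs to the edge $e$, then $P(d_i=1|\mathbf d_S;\beta)=\frac14+\frac12P(u_e\ne0|\mathbf d_S;\beta)$. Its log predictive probabilities under $P$ and $P^\circ$ therefore differ by at most $2\Omega_e(S)$, for all $\beta$ at once. The datum $d_0$ is independent of the others, has the same law in both models, and has total weight $1/N$. Since $\mu$ is even, both assertions follow. $\square$

### 3.2. Global analysis: the marginal likelihood and the two estimates

We next locate the minima of the reference losses. Fix a design and draw the data from $P^\circ(\cdot\,;\beta_0)$. Apart from the term for $d_0$, $NC^\circ(\beta)$ is a sum of independent contributions from the edges, which are uniformly bounded and Lipschitz in $\beta$. By Hoeffding's inequality and a finite net, a uniform deviation of $C^\circ$ from its mean by any fixed amount has exponentially small probability.

Under $P^\circ$, the predictive probability of $d_i=1$ is
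$$
\frac14+\frac12\,\frac{\mu\Lambda}{\mu\Lambda+1-\mu},\qquad3^{-r}\le\Lambda\le3^r .
$$
Its derivative in $\mu$ is bounded below by a positive constant. By Pinsker's inequality, the mean excess loss is at least $c[\mu(\beta)-\mu(\beta_0)]^2$ for some $c>0$. The same applies to $L^\circ$, which corresponds to the design with a single fold.

The true law of the bonds and data has density at most $\Psi$ with respect to $P^\circ(\cdot\,;\beta_0)$. Moreover, $\ln\Psi=o_p(N)$ by ineq. (10). The exponentially unlikely events above therefore remain unlikely under the true law. Uniformly in $\beta$,
$$
\Phi(\beta)-\Phi(\beta_0)\ge c[\mu(\beta)-\mu(\beta_0)]^2-o_p(1)\qquad(\Phi=L^\circ,C^\circ).\tag{12}
$$

The marginal likelihood contains one more term, the normalization $Z_\beta$, which cancels from every held-out prediction. By (5), (9) and Lemma 3.1, applied with $S$ equal to all the data,
$$
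N[L(\beta)-L^\circ(\beta)]=\ln Z_\beta-\Xi_\beta,\qquad
\Xi_\beta\ge0,\qquad\Big\langle\sup_\beta\Xi_\beta\Big\rangle\le2b|E|\tau^g.\tag{13}
$$
For $\beta\ge b-1$, a bond is positive under $P^\circ$ with probability at least $\lambda/[e(1+2\lambda)]\ge\lambda/4$. Keep only the configuration in which all bonds are positive and retained in eq. (8). Since $|E|-|W|\ge|E|/2$, this gives
$$
Z_\beta\ge(\lambda/8)^{|E|}q^{|E|-|W|}\ge(\lambda\sqrt q/8)^{|E|}=3^{|E|}\qquad(b-1\le\beta\le b).\tag{14}
$$

**Theorem 3.3** (Consistency of the MMLE and inconsistency of cross-validation). *Consider the signed-bond model with $g\to\infty$, any $\beta_0\in(-b,1-b)$, and any $\alpha$-random design.*

(i) *Both $L$ and $\langle L\rangle$ separate $\beta_0$. Neither $C$ nor $\langle C\rangle$ does.*

(ii) *Suppose also that $\tau^g\le|E|^{-3}$, which holds for small fixed $\lambda$ when $g$ is at least a constant times $\ln|E|$. Then the cost conjugate to $\beta$ has variance $\Theta(N)$ at $\beta_0$, and $\hat\beta-\beta_0=O_p(N^{-1/2})$. However, for every $\eta>0$,*
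$$
\liminf\,{\rm Prob}\big[|\hat\beta_C+\beta_0|\le\eta\big]\ge1-\epsilon_0 .
$$

*Proof of Theorem 3.3.* By (10), (12) and (13), uniformly in $\beta$,
$$
L(\beta)-L(\beta_0)\ge c[\mu(\beta)-\mu(\beta_0)]^2+N^{-1}\ln Z_\beta-o_p(1).
$$
The first two terms are nonnegative. The first vanishes only at $\pm\beta_0$. By ineq. (14), the second is bounded away from zero on $[b-1,b]$, which contains $-\beta_0$ in its interior. Thus $L$ separates $\beta_0$, and so does $\langle L\rangle$ because $L$ is bounded. On the other hand, $\langle|C(-\beta_0)-C(\beta_0)|\rangle\to0$ by eq. (11). This proves (i).

Under the hypothesis of (ii), the total variation distance between $P$ and $P^\circ$ at $\beta_0$ is at most $\ln Z_{\beta_0}=O(N^{-2})$. The variance of $v+\sum_eu_e$ is therefore within $O(1)$ of its value for independent bonds, which is $\Theta(N)$.

By (10) and (13), $N|L-L^\circ|=o_p(1)$ uniformly on $[-b,1-b]$. So $\hat\beta$ is consistent and maximizes, up to $O_p(1)$, the log likelihood of $|E|$ independent observations from a smooth finite-valued family. That family has positive Fisher information, since $\mu'(\beta_0)\ne0$. A consistent near-maximizer of this kind converges at the root-$N$ rate [18, Corollary 5.53].

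Finally, (11) and (12) give $|\hat\beta_C|\to|\beta_0|$ in probability. The probability $P(d_0=1;\beta)$ is at least $1-\epsilon_0$ and strictly increasing in $\beta$. On the event $d_0=1$, eq. (11) gives, for some $c'>0$,
$$
C(\beta)-C(-\beta)\ge c'/N-O_p(N^{-3})
$$
uniformly on $[-b,1-b]$. Up to an event of vanishing probability, $\hat\beta_C$ then lies outside this interval, and hence near $-\beta_0$. $\square$

The wrong value is also wrong for the inference of the model parameters. Under $P^\circ$, the posterior mean of $u_e$ is $P^\circ(u_e\ne0|\mathbf d;\beta)\tanh\beta$, which is odd in $\beta$. By Lemma 3.1, replacing $\beta_0$ with $-\beta_0$ reverses the posterior mean of each bond, up to an error with mean $O(\tau^g)$.

## 4. Essentials and generalization

The example needs a graph with no short cycles but a linear number of independent cycles. We show that such a graph can be placed on every non-hyperfinite sequence (§4.1), and that no comparable example exists on a hyperfinite one (§4.2). We then quantify the second statement on the square grid (§4.3).

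### 4.1. The signed-bond model on expanders and other non-hyperfinite graphs

The following random sparsification is a simple relative of the constructions of Gaboriau and Lyons [19] and Kun [20].

**Lemma 4.1.** *Let a graph on $W$ have degrees at most $\Delta$, and let every set $Y$ of at most $m$ vertices have at least $c|Y|$ neighbours outside $Y$. There is $t=t(c,\Delta)$ with the following property. If $g=\lfloor\ln m/(t\ln(\Delta+1))\rfloor\ge1$, some graph $F$ on $W$ has at least $2|W|$ edges, has no cycle of length at most $g$, and joins only vertices at distance at most $t$.*

*Proof.* Let $\Pi$ be the walk that moves to each neighbour with probability $1/(2\Delta)$ and otherwise stays put. It is symmetric and positive semidefinite. If $f$ is supported on at most $m$ vertices, summing over the level sets of $f^2$ gives
$$
c\|f\|^2\le\sum_{\{x,y\}}|f(x)^2-f(y)^2|
\le\Big[2\Delta\|f\|^2\sum_{\{x,y\}}(f(x)-f(y))^2\Big]^{1/2},
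$$
where the sums run over edges. Hence the restriction of $\Pi$ to any such support has norm at most $\rho=1-c^2/(4\Delta^2)$. A ball of radius $s$ has at most $(\Delta+1)^s$ vertices. It follows that $\Pi^s(x,y)\le\rho^s$ whenever $(\Delta+1)^s\le m$.

Choose $t$ with $6\rho^t\le1/2$, and join each pair $x\ne y$ independently with probability $6\Pi^t(x,y)$. The expected number of edges is at least $11|W|/4$. For $3\le\ell\le g$, the expected number of $\ell$-cycles is at most $6^\ell\,{\rm Tr}\,\Pi^{t\ell}\le2^{-\ell}|W|$. These bounds sum to at most $|W|/4$. Deleting one edge from each short cycle leaves at least $5|W|/2$ edges on average. $\square$

**Theorem 4.2** (Failure outside hyperfinite graphs). *Fix $\alpha,\epsilon_0\in(0,1)$. If $(G_n)$ has bounded degrees and is not hyperfinite, a subsequence carries a local Gibbs model satisfying the conclusions of Theorem 3.3(i). If $(G_n)$ is an expander sequence, then for all large $n$ it carries one satisfying the conclusions of both parts of Theorem 3.3.*

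*Proof of Theorem 4.2.* In the first case, there are $\epsilon>0$ and a subsequence with $m_n\to\infty$ such that deleting at most $\epsilon n$ vertices always leaves a component larger than $m_n$. Repeat the following step as long as possible. Find a nonempty set $Y$ of at most $m_n$ remaining vertices with fewer than $\epsilon|Y|/2$ remaining outside neighbours, delete those neighbours, and set $Y$ aside.

At most $\epsilon n/2$ vertices are deleted in this way. The final remainder $W$ must have more than $\epsilon n/2$ vertices, since otherwise we could delete it too. It satisfies the hypothesis of Lemma 4.1 with $c=\epsilon/2$ and $m=m_n$. For expanders, take all vertices and $m=n/2$, so that $g$ is at least a constant times $\ln n$.

In both cases, the resulting graph $F$ has degrees at most $D=(\Delta+1)^t$ and $\Theta(n)$ edges, each of bounded length in $G_n$. Attach each bond and its data to one of its ends, and attach $v$ and $d_0$ anywhere. The signed-bond model is then a local Gibbs model on $G_n$. $\square$

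### 4.2. Control of the marginal likelihood by cross-validation on hyperfinite graphs

Fix a local Gibbs model and a value $\beta$, and omit $\beta$ from the notation. Suppose that deleting a set $X$ of vertices leaves components of size at most $m$. Let $T$ be the set of model parameters within distance $2B$ of $X$, so that $|T|=O(|X|)$. Constants in this subsection depend only on $B$, $\Delta$ and the hyperparameter set, unless indicated otherwise.

If the ball of radius $B$ around a cost term meets $X$, all its model parameters lie in $T$. Otherwise, the ball lies in one component. Consequently, $P(\mathbf d|\mathbf a_T)$ is a product over blocks of at most $Bm$ data. Every outcome of a block has probability at least $e^{-B^2m}$, so each block has constant $e^{2B^2m}$.

Changing $\mathbf a_T$ changes $\sum_xV_x$ by $O(|T|)$, and $\mathbf a_T$ takes at most $B^{|T|}$ values. Thus $P(\mathbf a_T)\ge e^{-O(|T|)}$. On a hyperfinite sequence, for any $\epsilon>0$ we can choose $X$, with $m$ depending on $\epsilon$ but not on $n$, so that $P(\mathbf a_T)\ge e^{-\epsilon N}$.

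Now let $R$ be any law of the data, and extend it by $R(\mathbf a_T,\mathbf d)=R(\mathbf d)P(\mathbf a_T|\mathbf d)$. This does not change its divergence from $P$. Writing $\mathcal D[R\|P]$ for the divergence between the data laws, the chain rule gives
$$
\mathcal D[R\|P]\le\epsilon N+\mathbb E_R\,\mathcal D\big[R(\cdot|\mathbf a_T)\|P(\cdot|\mathbf a_T)\big].
$$
For each fold, the chain rule and data processing also give
$$
\mathbb E_R\,\mathcal D_H\big[R(\cdot|\mathbf a_T)\|P(\cdot|\mathbf a_T)\big]
=\mathcal D[R\|P]-\mathcal D\big[R(\mathbf a_T,\mathbf d_{H^c})\|P(\mathbf a_T,\mathbf d_{H^c})\big]
\le\mathcal D_H[R\|P].
$$
Applying ineq. (4) conditionally on $\mathbf a_T$, we obtain
$$
\mathcal D[R\|P]\le\epsilon N+\Gamma_\epsilon N\sum_Hw_H\mathcal D_H[R\|P],\qquad
\Gamma_\epsilon=Bm\,e^{2B^2m}.\tag{15}
$$
Because $R$ is arbitrary, this inequality controls the realized losses as well as their means. Write $\tilde L=L(\beta)-L(\beta_0)$ and $\tilde C=C(\beta)-C(\beta_0)$.

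**Theorem 4.3** (Comparison of the two losses). *For a local Gibbs model on a hyperfinite sequence and every $\epsilon>0$, there is $\Gamma_\epsilon\ge1$ such that, for all large $n$, every design and every $\beta$,*
$$
\Big\langle\exp\Big\{p\Big[\frac{\tilde L-\epsilon}{\Gamma_\epsilon}-\tilde C\Big]\Big\}\Big\rangle\le1 .\tag{16}
$$
*With probability $1-O(1/N)$, simultaneously for all $\beta$,*
$$
\tilde C\ge\frac{\tilde L-\epsilon}{\Gamma_\epsilon}-O\Big(\frac{\ln N}p\Big).\tag{17}
$$
*In particular, if $L$ separates $\beta_0$ and $p/\ln N\to\infty$, then $C$ separates $\beta_0$.*

*Proof of Theorem 4.3.* Condition on the design. Let $Q=P(\cdot\,;\beta_0)$, let $Y$ be the exponent in (16), and let $R\propto Qe^Y$. Then $\ln\langle e^Y\rangle=\mathbb E_RY-\mathcal D[R\|Q]$. We have
$$
N\,\mathbb E_R\tilde L=\mathcal D[R\|P]-\mathcal D[R\|Q]\le\mathcal D[R\|P]
$$
and
$$
\mathbb E_R\tilde C=\sum_Hw_H\big(\mathcal D_H[R\|P]-\mathcal D_H[R\|Q]\big)
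\ge\sum_Hw_H\mathcal D_H[R\|P]-\frac{\mathcal D[R\|Q]}p .
$$
Together with ineq. (15), these give $\mathbb E_RY\le\mathcal D[R\|Q]$, which is (16).

Both losses are $O(N)$-Lipschitz in $\beta$. Take a net of mesh $N^{-2}$ with $O(N^{2k})$ points. Markov's inequality at level $(2k+1)\ln N$ and a union bound give (17). For the last assertion, take $\epsilon$ to be half the gap $\delta$ in (3). $\square$

**Theorem 4.4** (Characterization of hyperfinite graphs). *Fix $K\ge2$. For a sequence of graphs of bounded degree, the following are equivalent.*

(a) *The sequence is hyperfinite.*

(b) *In every local Gibbs model on the sequence or a subsequence, every true value separated by $L$ is separated by the $K$-fold loss with random folds of nearly equal size.*

(c) *In every such model, every true value separated by $\langle L\rangle$ is separated by the expected leave-one-out loss.*

*Proof of Theorem 4.4.* Theorem 4.3 shows that (a) implies (b). Jensen's inequality in (16) gives $\langle\tilde C\rangle\ge(\langle\tilde L\rangle-\epsilon)/\Gamma_\epsilon$ for every design, so (a) implies (c). If (a) fails, Theorem 4.2 with $\alpha=2/3$ refutes both (b) and (c). $\square$

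### 4.3. The logarithmic limit of the comparison on the square grid

Let $G_n$ be the $\sqrt n\times\sqrt n$ grid. Here the constant in (15) can be taken to satisfy
$$
\Gamma_\epsilon\le e^{O(1/\epsilon)}\qquad(0<\epsilon\le1),\tag{18}
$$
uniformly in $n$. To see this, let $X$ consist of horizontal and vertical lines at spacing $t=\Theta(1/\epsilon)$. Bisect each remaining rectangle by a line across its longer side, and also fix the model parameters within distance $2B$ of that line.

This fixes $O(t)$ parameters, so it changes the law of the data in the rectangle by a factor of at most $e^{O(t)}$. The new law is a product over the two halves and single data. By Lemma 2.1, the constant of the rectangle is at most $e^{O(t)}$ times the larger constant of its halves. Repeat until the rectangles have bounded size. The side lengths decrease geometrically, so the total factor is $e^{O(t)}$. The block size $O(t^2)$ in ineq. (4) is absorbed in (18).

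For a converse, we use the critical five-state Potts model. The model parameters are colours $\sigma_x\in\{1,\dots,5\}$ and bonds $u_e\in\{0,1\}$. With $\theta=\sqrt5/(1+\sqrt5)$ and a small constant $\kappa>0$, an edge $e=\{x,y\}$ has prior weight
$$
(1-\theta)(1-\kappa)\quad\text{if }u_e=0,\qquad
(1-\theta)\kappa+\theta\,1[\sigma_x=\sigma_y]\quad\text{if }u_e=1 .\tag{19}
$$
Mark the vertices whose coordinates are both multiples of $\ell$, and give each of them the weight $e^{\beta1[\sigma_x=1]}$. Each edge again carries $r$ data that independently equal $u_e$ with probability $3/4$. The true value is $\beta_0=0$, and the competitor is $\beta_1=\ln(8/3)$.

Split the weight for $u_e=1$ into its two summands, and let $\omega$ be the set of edges using the second. At $\beta_0$, the set $\omega$ follows the free random-cluster measure with edge parameter $\theta$ and cluster weight 5. The bonds $\mathbf u$ arise by adding every other edge independently with probability $\kappa$.

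At $\beta_1$, rescale the weight of a marked vertex to equal $2$ for colour 1 and $3/4$ otherwise. The law of $\omega$ is then multiplied by $\Psi/Z$, where
$$
\Psi(\omega)=\prod_{\text{clusters}}\frac{2^j+4(3/4)^j}5
$$
and $j$ counts the marked vertices in the cluster. Each factor equals 1 for $j\le1$, and it lies between $\max(1,2^j/5)$ and $2^j$ in general.

We use the discontinuity theorem of Duminil-Copin, Gagnebin, Harel, Manolescu and Tassion [21]. At these parameters, the wired measure on $\mathbb Z^2$ connects the origin to infinity with some probability $c_1>0$. Under the free measure, connection probabilities decay exponentially. We also use the standard finite-energy, domain Markov and boundary monotonicity properties [22, Chapters 3 and 4].

All edges around the boundary of the grid belong to $\omega$ with probability at least $e^{-O(\sqrt n)}$. Given this event, the measure inside is wired, so each marked vertex joins the boundary cluster with probability at least $c_1$. Jensen's inequality gives, for some $c_2>0$ and $\ell=o(\sqrt n)$,
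$$
\ln Z\ge c_2n/\ell^2-O(\sqrt n).\tag{20}
$$
In contrast, the posterior at $\beta_1$ rarely connects two marked vertices. For suitable constants $\kappa$, $r$ and $c_3>0$, independent of $\ell$ and $n$, the quantity in eq. (5) satisfies
$$
\langle\Xi(S)\rangle=O(ne^{-c_3\ell}).\tag{21}
$$
This holds when $S$ is the whole data set or the complement of a fold in an $\alpha$-random design. The derivation of ineq. (21) follows §5.

**Theorem 4.5** (The gap that can be missed on the square grid).

(i) *For every local Gibbs model on the square grids and every fixed $K\ge2$, there is $c$ with the following property. For $K$-fold cross-validation, with probability tending to one, every $\beta$ with $L(\beta)-L(\beta_0)\ge c/\ln N$ has $C(\beta)>C(\beta_0)$.*

(ii) *For every $\alpha\in(0,1)$ and $s>0$, there are a local Gibbs model on the square grids with two candidates $\beta_0,\beta_1$ and a constant $c'>0$ such that*
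$$
{\rm Prob}\big[L(\beta_1)-L(\beta_0)\ge c'/(\ln N)^2\big]\to1,
$$
*while $\langle|C(\beta_1)-C(\beta_0)|\rangle=O(N^{-s})$ for every $\alpha$-random design.*

*Proof of Theorem 4.5.* For (i), take $\epsilon=c/(2\ln N)$, with $c$ so large that (18) gives $\Gamma_\epsilon\le\sqrt N$. The implied constant in (17) does not depend on $\epsilon$. Its right-hand side is thus at least $c/(2\sqrt N\ln N)-O(\ln N/N)$, which is positive for large $N$.

For (ii), use model (19) with $\ell=\lceil(s+1)c_3^{-1}\ln n\rceil$. Let $S_0$ be the whole data set. By eq. (5),
$$
L(\beta_1)-L(\beta_0)=\frac{\ln Z-\Xi(S_0)}N,\qquad
C(\beta_1)-C(\beta_0)=\sum_Hw_H[\Xi(H^c)-\Xi(S_0)].
$$
Since $\sum_Hw_H\le1$ and $N=\Theta(n)$, the claims follow from (20) and (21). $\square$

Take $s=2$ and append the sign $v$ and the datum $d_0$ of §3. Cross-validation then selects $\beta_1$ with probability at least $1-\epsilon_0-o(1)$, while the MMLE is still consistent. So the leading-order hypothesis in Theorem 4.3 cannot be replaced by mere consistency of the MMLE, even on the grid.

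## 5. Discussion and conclusions

We have characterized the bounded-degree graphs on which $K$-fold cross-validation inherits leading-order consistency from the marginal likelihood in all local Gibbs models. On a hyperfinite graph, fixing a small fraction of the model parameters splits the model into bounded pieces, and an error of order $N$ must appear in the held-out predictions. On other graphs, such an error can be confined to the normalization of the prior.

Sato and Fukahata [1] point to first-order phase transitions as a possible obstacle for their analysis of the MMLE. In our expander example, the true model is regular and the MMLE converges at the usual rate. The competing phase appears only at wrong hyperparameters, and it harms cross-validation instead. The selected model predicts held-out data as well as the truth. Yet its prior predictive distribution is at Kullback–Leibler divergence of order $N$ from the truth, so model-selection efficiency in the sense of [1] also fails.

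The margin of order $1/N$ by which the wrong value wins is the largest possible for a fixed competitor under $K$-fold cross-validation. Indeed, Jensen's inequality gives $\langle e^{-p\tilde C}\rangle\le1$ on every graph. The failure is a near tie, which a single datum can decide.

Several questions remain open. For leave-one-out, our positive result concerns only the expected loss, and we do not prove consistency of its realized minimizer. The positive results use joint scores of the folds and finite-valued variables, so they do not cover the Gaussian linear model of [1]. On the square grid, we have not closed the gap between $N/\ln N$ and $N/(\ln N)^2$.

## Derivation of ineq. (21)

By ineq. (5), $\Xi(S)$ is at most the posterior mean of $\ln\Psi$ at $\beta_1$. Hence it is at most $\ln2$ times the posterior expected number of marked vertices joined by bonds $u_e=1$ to a vertex at distance at least $\ell$.

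Take $\kappa\le1/2$, and define $\Lambda_e$ as in §3.1. Given the colours and $\mathbf d_S$, the bonds are independent, and the odds of $u_e=1$ are at most $\Lambda_e/[(1-\theta)(1-\kappa)]\le7\Lambda_e$. The posterior bonds are therefore dominated by independent bonds with probabilities $\min(1,\sqrt{7\Lambda_e})$.

Now average over the data, given the true bonds and $S$. On a true zero bond, the dominating bond is open with probability at most $\sqrt7\,z^{j_e}$, where $j_e$ counts the data of $e$ in $S$. These events are conditionally independent.

The dominating configuration is thus itself dominated by $\omega\cup\xi$. Here $\omega$ has the true free random-cluster law and $\xi$ is independent of $\omega$. Given $S$, the edges of $\xi$ are independent with probabilities at most $\kappa+\sqrt7\,z^{j_e}$. Choose $r$ with $\sqrt7\,z_\alpha^r\le\kappa$. By expanding the product and applying ineq. (6), any $j$ given edges all lie in $\xi$ with probability at most $(2\kappa)^j$.

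Let $\phi$ be the free measure on $\mathbb Z^2$. By exponential decay, there is $c_3>0$ such that
$$
\chi=\sum_ye^{c_3|y|}\phi[0\leftrightarrow y]<\infty,
$$
where $|\cdot|$ is the graph norm.

If $x$ and $y$ are connected in $\omega\cup\xi$, take a connecting path with the fewest edges outside $\omega$. It gives vertices $x=x_0,y_0,\dots,x_j,y_j=y$ such that each pair $x_i,y_i$ lies in its own distinct cluster of $\omega$. The $j$ edges $\{y_i,x_{i+1}\}$ are distinct and lie in $\xi$.

Reveal these clusters one at a time. After each step, the remaining graph carries a free measure, which is dominated by $\phi$. The required connections in $\omega$ therefore have probability at most $\prod_i\phi[x_i\leftrightarrow y_i]$. Summing over all such sequences gives
$$
\sum_ye^{c_3|y-x|}\,{\rm Prob}[x\leftrightarrow y\text{ in }\omega\cup\xi]
\le\chi\sum_{j\ge0}(8\kappa e^{c_3}\chi)^j\le2\chi,
$$
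provided that $\kappa\le1/(16e^{c_3}\chi)$. A given vertex is thus connected to distance at least $\ell$ with probability at most $2\chi e^{-c_3\ell}$. Summing over the marked vertices proves ineq. (21). $\square$
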